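\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[leqno]{amsmath}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Haus}{\operatorname{Haus}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Tolerances and Rates for the Inexact Catching-Up Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

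\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the projections of the catching-up algorithm must be computed for a perturbed sweeping process with prox-regular moving sets in a Hilbert space. Garrido, Lioi and Vilches proved convergence for Lipschitz moving sets when the optimality tolerance is $\eps=o(\mu^2)$ and the feasibility tolerance is $\eta=o(\mu)$, where $\mu$ is the time step. We embed their approximate projections, as the case $\kappa=1$, in a scale indexed by $\kappa\in[0,1]$, whose other end is a duality-gap test. We prove that the squared error is at most a constant times $\mu+(1+\kappa/\mu)(\eta+\eps/\mu)$ and that both terms are optimal. This gives a necessary and sufficient condition on the tolerances for convergence. When $\kappa$ is proportional to the length of the correction, as for projections onto prox-regular outer approximations, $\eps=o(\mu^{4/3})$ and $\eta=o(\mu^{1/3})$ suffice, and these exponents are sharp. The convergence results also hold for discontinuous moving sets of bounded variation, on grids that ignore the jumps. As an application to Lipschitz moving sets, one dual gradient iteration or one sweep of successive projections per time step already gives order $1/2$.
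\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau} describes a point that is dragged by a moving set. Its basic discretization, the catching-up algorithm, alternates an explicit step with a projection onto the current set. With exact projections, the algorithm has been analyzed for convex sets \cite{Moreau}, for prox-regular sets \cite{BT}, and for sets that jump \cite{ANT,ET,KMR,Recupero}. Error bounds of order $1/2$ go back to Moreau; see also Bernicot and Venel \cite{BV} for a scheme with linearized constraints.

In practice, each projection is the output of an iterative solver. Garrido and Vilches \cite{GV} allowed feasible points whose squared distance is optimal up to $\eps$. Garrido, Lioi and Vilches \cite{GLV} also allowed a violation $\eta$ of the constraint. For Lipschitz prox-regular moving sets and time step $\mu$, their main result \cite[Theorem~4.1 and Remark~4.3]{GLV} states that the algorithm converges if $\eps=o(\mu^2)$ and $\eta=o(\mu)$, with squared error $O(\mu+\sqrt{\eps}/\mu+\eta/\mu)$. For a fixed convex set in finite dimension and $\eta=0$, Cao and Saoud \cite{CS} recently allowed variable steps and tolerances. With constant ones, their bound on the squared error is $O(\mu+\eps/\mu^2)$. A qualitative stability principle for feasible trajectories is given in \cite{GV26}.

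The conditions of \cite{CS,GLV,GV} force the computed point to lie, at least on average, within $o(\mu)$ of the exact projection. Yet cruder corrections can work. Plunder and Merino-Aceituno \cite{PM} proved convergence, without a rate, of position-based dynamics on a fixed set in finite dimension, and there the projection error may be of order $\mu$.

We show that the admissible error depends on one further parameter $\kappa\in[0,1]$, which measures how well the correction satisfies the variational inequality of the projection. The value $\kappa=1$ adds nothing to the requirements of \cite{GLV}. For Lipschitz moving sets, Theorem~\ref{main} gives
\begin{equation}\label{intro}
\sup_{t\in[0,T]}\|x^n(t)-x(t)\|^2\le K\Big[\mu+\Big(1+\frac{\kappa}{\mu}\Big)\sigma\Big],\qquad \sigma:=\eta+\frac{\eps}{\mu},
\end{equation}
whenever the bracket is small. Here $x$ is the solution and $x^n$ its approximation. Together with Theorem~\ref{third}, this yields three regimes.
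\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
parameter $\kappa$ & convergence holds if & error\\ \hline
$1$ (the setting of \cite{GLV}) & $\eps=o(\mu^2)$, $\eta=o(\mu)$ & $O(\mu^{1/2}+\sigma^{1/2}\mu^{-1/2})$\\
$O(\text{length of the correction})$ & $\eps=o(\mu^{4/3})$, $\eta=o(\mu^{1/3})$ & $O(\mu^{1/2}+\sigma^{3/4}\mu^{-1/4})$\\
$O(\mu)$ & $\eps=o(\mu)$, $\eta=o(1)$ & $O(\mu^{1/2}+\sigma^{1/2})$
\end{tabular}
\end{center}
The exponents in all three lines are optimal. The same conditions give convergence, uniformly over the nodes, for discontinuous moving sets of bounded variation. That case was tested numerically and left open in \cite[Sections~7 and~8]{GLV}.

In the last two regimes the discrete trajectories can have unbounded length, so the velocity bounds used in \cite{GLV,GV} are unavailable. Moreover, Gronwall's lemma applied directly to $\|x^n-x\|^2$ gives a constant that is exponential in $\kappa/\mu$. We obtain the linear dependence in \eqref{intro} by comparing both trajectories with a third point of the moving set, chosen much closer to the inexact trajectory than to the exact one.

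Section~\ref{s2} introduces the approximate projections. Section~\ref{s3} describes the algorithm and proves a comparison estimate, from which Section~\ref{s4} derives the convergence theorems. Section~\ref{s5} contains the lower bounds. Section~\ref{s6} treats complementarity systems and position-based dynamics, and Section~\ref{s7} concludes.

\section{Mathematical Preliminaries}\label{s2}

Let $\H$ be a real Hilbert space with closed unit ball $\B$. We write $d_S$ for the distance to a set $S$, $\Haus$ for the Hausdorff distance, and $\Leb$ for Lebesgue measure. Vector-valued functions are called measurable when they are strongly measurable. A vector $\zeta$ is a \emph{proximal normal} to $S$ at $p\in S$ if, for some $a\ge0$, $\langle\zeta,y-p\rangle\le a\|y-p\|^2$ for all $y\in S$.

\begin{definition}\label{proxreg}
Let $\rho\in]0,+\infty[$. A nonempty closed set $S\subset\H$ is \emph{$\rho$-uniformly prox-regular} if every proximal normal $\zeta$ at a point $p\in S$ satisfies $2\langle\zeta,y-p\rangle\le\rho^{-1}\|\zeta\|\|y-p\|^2$ for all $y\in S$.
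\end{definition}

Nonempty closed convex sets have this property for every $\rho$. We use the following standard facts (see \cite{CT,PRT}).

\begin{proposition}\label{known}
Let $S$ be $\rho$-uniformly prox-regular. Then the proximal normals at $p\in S$ form the Clarke normal cone $N(S;p)$. Each $w$ with $d_S(w)<\rho$ has a unique nearest point $\proj_S(w)$ in $S$, and $w-\proj_S(w)\in N(S;\proj_S(w))$. For $\gamma\in]0,1[$, the map $\proj_S$ is $(1-\gamma)^{-1}$-Lipschitz on $\{d_S<\gamma\rho\}$.
\end{proposition}

\begin{lemma}\label{ball}
If $S$ is $\rho$-uniformly prox-regular, $p\in S$ and $\zeta\in N(S;p)$, then
\[
2\langle\zeta,z-p\rangle\le\|\zeta\|\big(\rho^{-1}\|z-p\|^2+2d_S(z)\big)\quad\text{for all }z\in\H.
\]
\end{lemma}
\begin{proof}
We may assume $\|\zeta\|=1$. Definition~\ref{proxreg} says that $d_S(p+\rho\zeta)\ge\rho$. Hence $a:=\|z-p-\rho\zeta\|\ge\rho-d_S(z)$, and $a^2\ge2\rho a-\rho^2\ge\rho^2-2\rho d_S(z)$. Expanding $a^2$ gives the claim.
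\end{proof}

\begin{definition}\label{cert}
Let $S\subset\H$ be nonempty, $\eps,\eta\ge0$ and $\kappa\in[0,1]$. The set $\proj_S^{\eps,\eta,\kappa}(w)$ of \emph{certified approximate projections} of $w$ consists of the points $z\in\H$ such that $d_S(z)\le\eta$ and
\begin{equation}\label{vi}
2\langle w-z,y-z\rangle\le\kappa\|y-z\|^2+\eps\quad\text{for all }y\in S.
\end{equation}
\end{definition}

This set grows with each of its three parameters. Expanding $\|w-y\|^2$ shows that \eqref{vi} is equivalent to
\begin{equation}\label{pyth}
\|w-z\|^2+(1-\kappa)\|y-z\|^2\le\|w-y\|^2+\eps\quad\text{for all }y\in S.
\end{equation}

\begin{remark}\label{cases}
\begin{enumerate}[(a)]
\item For $\kappa=1$, \eqref{pyth} reads $\|w-z\|^2\le d_S^2(w)+\eps$. The $\eps$--$\eta$ approximate projections of \cite[Definition~2.5]{GLV} are points of $S+\eta\B$ that satisfy this inequality strictly. They therefore belong to $\proj_S^{\eps,\eta,1}(w)$.
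\item For $\kappa=0$, \eqref{vi} reads $\sup_{y\in S}\langle w-z,y-z\rangle\le\eps/2$. For convex $S$ and $z\in S$, this is the $\eps$-subdifferential, or duality-gap, criterion of inexact proximal methods, where it is known that different kinds of error accumulate differently \cite{SV,VSBV}. For $z\notin S$, \eqref{pyth} is an inequality of quasi-Fej\'er type \cite{Combettes}.
\item Let $S\subset S'\subset S+\eta\B$ with $S'$ $r$-uniformly prox-regular, and let $z$ be a nearest point to $w$ in $S'$. By (a) and Definition~\ref{proxreg}, $z\in\proj_S^{0,\eta,\kappa}(w)$ with $\kappa=\min\{1,\|w-z\|/r\}$. If $S'$ is convex, one can take $\kappa=0$.
\end{enumerate}
\end{remark}

The next lemma compares an approximate projection with an exact one. In this section and the next, $c$ denotes constants that depend only on $\rho$ and $\gamma$.

\begin{lemma}\label{nonexp}
Let $S$ be $\rho$-uniformly prox-regular, $\gamma\in]0,1[$, and $v,\eta\ge0$ with $v+\eta<\gamma\rho$. If $d_S(q)\le v$, $d_S(w)\le v+\eta$ and $z\in\proj_S^{\eps,\eta,\kappa}(w)$, then
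\[
\|z-\proj_S(q)\|^2\le\big(1+c(\kappa+v)\big)\|w-q\|^2+c(\eps+v\eta+\kappa\eta^2).
\]
\end{lemma}
\begin{proof}
Put $\bar w=\proj_S(w)$ and $\bar q=\proj_S(q)$. By \eqref{pyth}, $\|w-z\|^2\le\|w-\bar w\|^2+\eps$. Expanding and using Lemma~\ref{ball}, we get
\[
\|z-\bar w\|^2\le\eps+2\langle w-\bar w,z-\bar w\rangle\le\eps+\gamma\|z-\bar w\|^2+2(v+\eta)\eta.
\]
Since $\|\bar w-\bar q\|\le(1-\gamma)^{-1}\|w-q\|$, it follows that
\begin{equation}\label{rough}
\|z-\bar q\|^2\le c\big(\|w-q\|^2+\eps+v\eta+\eta^2\big).
\end{equation}
Next, write $w-q=(z-\bar q)+[(w-z)-(q-\bar q)]$, expand the squared norm and drop the square of the bracket. By \eqref{vi} and Lemma~\ref{ball},
\begin{align*}
\|z-\bar q\|^2&\le\|w-q\|^2+2\langle w-z,\bar q-z\rangle+2\langle q-\bar q,z-\bar q\rangle\\
&\le\|w-q\|^2+(\kappa+v/\rho)\|z-\bar q\|^2+\eps+2v\eta.
\end{align*}
Insert \eqref{rough} on the right, and use $\kappa\le1$, $v\le\rho$ and $v\eta^2\le\rho v\eta$.
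\end{proof}

\section{The Catching-Up Algorithm with Certified Projections}\label{s3}

We study the sweeping process
\begin{equation}\label{SP}
\dot x(t)\in-N(C(t);x(t))+F(t,x(t)),\quad t\in[0,T],\qquad x(0)=x_0\in C(0),
\end{equation}
where $F\colon[0,T]\times\H\rightrightarrows\H$ has nonempty closed convex values. The following hypotheses are in force from now on.
\begin{itemize}[leftmargin=3.5em]
\item[$(\H^C)$] Each $C(t)$ is $\rho$-uniformly prox-regular. There is a finite Borel measure $\nu$ on $]0,T]$, all of whose atoms have mass less than $\rho$, such that $\Haus(C(s),C(t))\le\nu(]s,t])$ for $s\le t$.
\item[$(\H_1^F)$] Each $F(t,\cdot)$ is upper semicontinuous from the norm topology to the weak topology.
\item[$(\H_2^F)$] $F$ has a selection $f$, measurable in $t$, and there is $c_f>0$ such that $\|f(t,x)\|\le c_f(1+\|x\|)$ for a.e.\ $t$ and all $x$.
\item[$(\H_3^F)$] For each $R>0$ there is $\ell_R\in L^1([0,T];\R_+)$ such that $\langle y_1-y_2,x_1-x_2\rangle\le\ell_R(t)\|x_1-x_2\|^2$ whenever $x_i\in R\B$ and $y_i\in F(t,x_i)$.
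\end{itemize}
The assumptions of \cite[Theorem~4.1]{GLV} imply these hypotheses with $\nu=L_C\Leb$. We call $\nu=L_C\Leb$ the \emph{Lipschitz case}. For convex sets, $\rho$ is arbitrary and the size of the jumps is unrestricted.

Since $C$ may jump, we understand \eqref{SP} as a measure differential inclusion with jumps shorter than $\rho$. Thus a \emph{solution} is a function
\begin{equation}\label{form}
x(t)=x_0+\int_0^tg(s)\dd s-\int_{]0,t]}\zeta(s)\dd m(s)
\end{equation}
with $x(t)\in C(t)$ for all $t$. Here $m$ is a finite Borel measure on $]0,T]$ with atoms of mass less than $\rho$, $g$ is integrable with $g(s)\in F(s,x(s))$ a.e., and $\zeta$ is measurable with $\zeta(s)\in N(C(s);x(s))\cap\B$ $m$-a.e. Theorem~\ref{main}(b) shows that this agrees with the usual notion in the Lipschitz case.

For $n\ge1$, let $\mu=T/n$, $t_k=k\mu$ and $I_k=]t_k,t_{k+1}]$. A \emph{run} of length $j\le n$ is a sequence $x_0,\dots,x_j$ such that
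\begin{equation}\label{algo}
w_k:=x_k+\int_{I_k}f(s,x_k)\dd s,\qquad x_{k+1}\in\proj_{C(t_{k+1})}^{\eps_k,\eta,\kappa_k}(w_k)\qquad(0\le k<j).
\end{equation}
The parameters may depend on the run. Its \emph{defect} is
\[
E_j:=\Lambda_j\Big(\eta+\sum_{k<j}\eps_k\Big),\qquad\text{where }\Lambda_j:=1+\sum_{k<j}\kappa_k.
\]
Note that $\eta=E_0\le E_1\le\dots\le E_j$. As in \cite{GLV}, a run of length $n$ is interpolated by
\[
x^n(t):=x_k+\frac{t-t_k}{\mu}(x_{k+1}-w_k)+\int_{t_k}^tf(s,x_k)\dd s,\qquad t\in[t_k,t_{k+1}].
\]

Our Lyapunov function depends on a weight $\theta\in]0,1/2]$:
\begin{equation}\label{V}
\begin{aligned}
V_S(x,y)&:=\inf_{p\in S}\big\{(1-\theta)\|x-p\|^2+\theta\|y-p\|^2\big\}\\
&\phantom{:}=\theta(1-\theta)\|x-y\|^2+d_S^2\big((1-\theta)x+\theta y\big).
\end{aligned}
\end{equation}
Its advantage is that $\kappa$ enters its growth factor only through the product $\theta\kappa$.

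\begin{lemma}\label{step}
Let $S,S'$ be $\rho$-uniformly prox-regular, $\gamma\in]0,1[$, $d_S(x)\le\eta$ and $y\in S$. Let $w=x+b$ and $w'=y+b'$, and assume that, for some $v,\alpha,\beta\ge0$,
\[
\Haus(S,S')+\max\{\|b\|,\|b'\|\}\le v<\gamma\rho-\eta,\qquad\|w-w'\|^2\le(1+\alpha)\|x-y\|^2+\beta.
\]
If $z\in\proj_{S'}^{\eps,\eta,\kappa}(w)$ and $z'\in\proj_{S'}^{\eps',0,v/\rho}(w')$, then
\[
V_{S'}(z,z')\le e^{\alpha+c(v+\theta\kappa)}\big(V_S(x,y)+\theta\beta\big)+c(\eps+v\eta+\kappa\eta^2+\theta\eps').
\]
\end{lemma}
\begin{proof}
Put $a=(1-\theta)x+\theta y$ and $W=(1+\alpha)V_S(x,y)+\theta\beta$. By \eqref{V},
\begin{equation}\label{W}
\theta(1-\theta)\|w-w'\|^2+d_S^2(a)\le W\quad\text{and}\quad\theta(1-\theta)\|x-y\|^2\le W.
\end{equation}
Fix $p\in S$ and let $q=p+(1-\theta)b+\theta b'$. Then $d_{S'}(q)\le v$, $d_{S'}(w')\le v$ and $d_{S'}(w)\le v+\eta$. Moreover,
\[
w-q=\theta(w-w')+(a-p),\qquad w'-q=-(1-\theta)(w-w')+(a-p).
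\]
Consequently,
\begin{align*}
(1-\theta)\|w-q\|^2+\theta\|w'-q\|^2&=\theta(1-\theta)\|w-w'\|^2+\|a-p\|^2,\\
\|w-q\|^2&\le2\theta^2\|w-w'\|^2+2\|a-p\|^2.
\end{align*}
Use $\proj_{S'}(q)$ as a competitor in $V_{S'}(z,z')$, apply Lemma~\ref{nonexp} to $z$ and to $z'$, and let $\|a-p\|$ tend to $d_S(a)$. This gives
\[
V_{S'}(z,z')\le(1+cv)W+c\kappa\big(\theta^2\|w-w'\|^2+d_S^2(a)\big)+c(\eps+v\eta+\kappa\eta^2+\theta\eps').
\]
Finally, $d_S(a)\le\eta+\theta\|x-y\|$ and $1-\theta\ge1/2$, so \eqref{W} yields
\[
\theta^2\|w-w'\|^2+d_S^2(a)\le6\theta W+2\eta^2.
\]
Since $W\le e^{\alpha}(V_S(x,y)+\theta\beta)$, the claim follows.
\end{proof}

We will compare a run both with solutions and with exact schemes on finer grids. The next definition covers the two cases. Let $R\ge1$ and $M:=c_f(1+R)$. Let $m\ge\nu+M\Leb$ be a finite Borel measure on $]0,T]$ with atoms of mass less than $\rho$, extended by zero to $\R$, and write $|m|$ for its total mass.

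\begin{definition}
An \emph{$(R,m)$-reference path} for the grid $(t_k)$ is a function $u\colon[0,T]\to(R-1)\B$ given by the right-hand side of \eqref{form}, with $\nu+\|g\|\Leb\le m$ and $\|\zeta\|\le1$, such that $u(t_k)\in C(t_k)$ at every node and, on each $I_k$:
\begin{enumerate}[(i)]
\item for a.e.\ $s$ there is $s'\in[t_k,s]$ with $g(s)\in F(s,u(s'))$;
\item for $m$-a.e.\ $s$ there is $s''\in[s,t_{k+1}]$ with $u(s'')\in C(s'')$ and $\zeta(s)\in N(C(s'');u(s''))$.
\end{enumerate}
\end{definition}

The error due to the time step is measured by
\begin{equation}\label{omega}
\omega(\mu):=\int_{]0,T]}m(]s-\mu,s[)\dd m(s)+\int_0^Tm(]s-\mu,s[)\,\ell_R(s)\dd s.
\end{equation}
The open intervals $]s-\mu,s[$ decrease to the empty set. By dominated convergence, $\omega(\mu)\to0$ as $\mu\to0$, even if $m$ has atoms.

\begin{theorem}\label{compare}
There are $K,\delta>0$ and $n_0$, depending only on $\rho$, $m$ and $\ell_R$, with the following property. Let $n\ge n_0$, and let $u$ be an $(R,m)$-reference path for the grid with $n$ steps. Then every run of length $j\le n$ with $E_j\le\delta$ satisfies
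\[
\max_{k\le j}\|x_k-u(t_k)\|^2\le K\big(\omega(\mu)+E_j\big)\le1.
\]
In particular, $x_0,\dots,x_j\in R\B$.
\end{theorem}
\begin{proof}
Put $v_k=m(I_k)$ and $y_k=u(t_k)$. By compactness of $[0,T]$,
\[
\limsup_{n\to\infty}\max_kv_k\le\max_tm(\{t\})<\rho.
\]
Choose $\gamma\in]0,1[$, $\delta\in]0,1]$ and $n_0$ such that $v_k+\delta<\gamma\rho$ for all $n\ge n_0$ and all $k$. The constant $K$ found below depends only on $\rho$, $\gamma$, $|m|$ and $\|\ell_R\|_1$. We may therefore decrease $\delta$ and increase $n_0$ so that $K(\omega(\mu)+\delta)\le1$.

We argue by induction on $j$, the case $j=0$ being trivial. By the induction hypothesis, $\|x_k\|\le R$ for $k<j$. We will use that $\|u(t)-u(s)\|\le2m(]s,t])$ for $s\le t$. For $s\in I_k$, let $\pi(s)=m(]t_k,s[)\le\rho$. Fubini's theorem and \eqref{omega} give
\begin{equation}\label{Q}
Q_k:=\int_{I_k}\pi\dd m=\int_{I_k}m(]s,t_{k+1}])\dd m(s),\qquad\sum_k\Big(Q_k+\int_{I_k}\pi\ell_R\dd s\Big)\le\omega(\mu).
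\end{equation}

\emph{Step 1: the reference path takes certified steps.} Let $b_k'=\int_{I_k}g\dd s$ and $w_k'=y_k+b_k'$, so that $w_k'-y_{k+1}=\int_{I_k}\zeta\dd m$. Fix $y\in C(t_{k+1})$. For $s$ and $s''$ as in (ii), the point $z=y+u(s'')-y_{k+1}$ satisfies $d_{C(s'')}(z)\le3m(]s,t_{k+1}])$. Lemma~\ref{ball} at $p=u(s'')$ gives
\[
2\langle\zeta(s),y-y_{k+1}\rangle\le\rho^{-1}\|y-y_{k+1}\|^2+6m(]s,t_{k+1}]).
\]
Integrating over $I_k$ with respect to $m$, we obtain $y_{k+1}\in\proj_{C(t_{k+1})}^{6Q_k,\,0,\,v_k/\rho}(w_k')$.

\emph{Step 2: the explicit steps.} Let $k<j$ and $b_k=w_k-x_k$. Since $\|f(\cdot,x_k)\|\le M$ a.e., the assumptions on $m$ give
\[
\Haus(C(t_k),C(t_{k+1}))+\max\{\|b_k\|,\|b_k'\|\}\le v_k.
\]
For a.e.\ $s\in I_k$ we have $m(\{s\})=0$, and hence $\|u(s')-y_k\|\le2\pi(s)$. Applying $(\H_3^F)$ at $x_k$ and $u(s')$, we get
\[
\langle f(s,x_k)-g(s),x_k-y_k\rangle\le\ell_R(s)\big(2\|x_k-y_k\|^2+8\rho\pi(s)\big)+2(M+\|g(s)\|)\pi(s).
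\]
Since $(M+\|g\|)\Leb\le2m$, we also have
\[
\|b_k-b_k'\|^2\le2\int_{I_k}(M+\|g(s)\|)\int_{t_k}^s(M+\|g(t)\|)\dd t\dd s\le8Q_k.
\]
Therefore $\|w_k-w_k'\|^2\le(1+\alpha_k)\|x_k-y_k\|^2+\beta_k$, where
\[
\alpha_k=4\int_{I_k}\ell_R\dd s,\qquad\beta_k=16Q_k+16\rho\int_{I_k}\pi\ell_R\dd s.
\]

\emph{Step 3: choice of the weight.} Take $\theta=1/(2\Lambda_j)$ and $V_k=V_{C(t_k)}(x_k,y_k)$, so that $V_0=0$. Since $\eta\le E_j\le\delta$, Lemma~\ref{step} applies for each $k<j$. The product of the growth factors is at most $\exp(4\|\ell_R\|_1+c|m|+c)$, because $\theta\sum_{k<j}\kappa_k\le1$. By \eqref{Q},
\[
V_j\le K_1\Big(\theta\,\omega(\mu)+\sum_{k<j}\eps_k+\eta+\Lambda_j\eta^2\Big),
\]
where $K_1$ depends only on $\rho$, $\gamma$, $|m|$ and $\|\ell_R\|_1$. Now $\|x_j-y_j\|^2\le2V_j/\theta$ and $\Lambda_j\eta\le E_j\le1$. Hence $\|x_j-y_j\|^2\le8K_1(\omega(\mu)+E_j)$, which completes the induction with $K=8K_1$.
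\end{proof}

\section{The Case of Prox-Regular Moving Sets of Bounded Variation}\label{s4}

We now fix
\[
R:=\big(1+\|x_0\|+\nu(]0,T])\big)e^{2c_fT}+2\rho,\qquad M:=c_f(1+R),\qquad m:=\nu+M\Leb,
\]
and define $\omega$ by \eqref{omega}. The following is our main result. It needs no compactness, and the jump times need not be nodes.

\begin{theorem}\label{main}
Assume $(\H^C)$ and $(\H_1^F)$--$(\H_3^F)$. Then \eqref{SP} has a unique solution $x$. There are $K,\delta>0$ and $n_0$, depending only on the data, such that the following assertions hold for $n\ge n_0$.
\begin{enumerate}[(a)]
\item Every run of length $j\le n$ with $E_j\le\delta$ stays in $R\B$ and satisfies
\[
\max_{k\le j}\|x_k-x(t_k)\|^2\le K\Big[\omega(\mu)+\Big(1+\sum_{k<j}\kappa_k\Big)\Big(\eta+\sum_{k<j}\eps_k\Big)\Big].
\]
\item In the Lipschitz case, $x$ is Lipschitz and is the only absolutely continuous function that satisfies \eqref{SP} almost everywhere. Every run of length $n$ with $E_n\le\delta$ satisfies
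\[
\sup_{t\in[0,T]}\|x^n(t)-x(t)\|^2\le K(\mu+E_n).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the exact scheme.} Let $n$ be a power of $2$, so large that $m(I_k)<\rho$ for all $k$. Set $u_0=x_0$, $b_k=\int_{I_k}f(s,u_k)\dd s$ and $u_{k+1}=\proj_{C(t_{k+1})}(u_k+b_k)$. If $\|u_k\|\le R$, then
\[
d_{C(t_{k+1})}(u_k+b_k)\le\nu(I_k)+\|b_k\|\le m(I_k)<\rho.
\]
So $u_{k+1}$ is well defined, and $\|u_{k+1}-u_k\|\le\nu(I_k)+2c_f\mu(1+\|u_k\|)$. By induction,
\[
1+\|u_k\|\le\big(1+\|x_0\|+\nu(]0,t_k])\big)e^{2c_ft_k}\le R-2\rho.
\]
On $I_k$, put $g^n=f(\cdot,u_k)$ and $\zeta^n=(u_k+b_k-u_{k+1})/m(I_k)$, and define $u^n$ by \eqref{form}. Then $\|g^n\|\le M$ a.e., $\|\zeta^n\|\le1$, $u^n(t_k)=u_k$ and $\|u^n\|\le R-1$. Thus $u^n$ is an $(R,m)$-reference path for every coarser dyadic grid, with $s'$ and $s''$ the endpoints of the fine cell containing $s$. On its own grid, $(u_k)$ is a run with zero defect. Theorem~\ref{compare} gives, for large powers of two $n\le n'$,
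\begin{equation}\label{cauchy}
\max_{k\le n}\|u^n(kT/n)-u^{n'}(kT/n)\|^2\le K\omega(T/n).
\end{equation}

\emph{Step 2: existence.} Along a subsequence, $g^n\rightharpoonup g$ in $L^2(\Leb;\H)$ and $\zeta^n\rightharpoonup\zeta$ in $L^2(m;\H)$, with $\|g\|\le M$ and $\|\zeta\|\le1$. Define $x$ by \eqref{form}. It is right-continuous, and continuous outside a countable set. For each $t$, $u^n(t)\rightharpoonup x(t)$ along the subsequence. Hence $\|x\|\le R-1$, and \eqref{cauchy} holds with $x$ in place of $u^{n'}$.

For $s\in]0,T]$, let $]s_n',s_n'']$ be the cell containing $s$. Then $u^n(s_n'')\to x(s)$ and $\Haus(C(s_n''),C(s))\to0$, so $x(s)\in C(s)$. For $y\in C(s)$, Lemma~\ref{ball} at $u^n(s_n'')\in C(s_n'')$ yields
\[
\limsup_n2\langle\zeta^n(s),y-x(s)\rangle\le\rho^{-1}\|y-x(s)\|^2.
\]
By Mazur's lemma, for $m$-a.e.\ $s$ the vector $\zeta(s)$ lies in the closed convex hull of every tail of $(\zeta^n(s))$. It thus satisfies the same inequality, and $\zeta(s)\in N(C(s);x(s))$.

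Likewise, for a.e.\ $s$, $g(s)$ lies in the closed convex hull of every tail of $(g^n(s))$, and $u^n(s_n')\to x(s)$. By $(\H_1^F)$, each open half-space containing $F(s,x(s))$ contains $g^n(s)$ for large $n$, so its closure contains $g(s)$. By the separation theorem, $g(s)\in F(s,x(s))$. Hence $x$ is a solution. It is an $(R,m)$-reference path for every grid, with $s'=s''=s$, so (a) follows from Theorem~\ref{compare}.

\emph{Step 3: uniqueness.} Let $\tilde x$ be a solution, represented by $\tilde g,\tilde\zeta,\tilde m$. Put
\[
R'=1+\sup_t\|\tilde x(t)\|,\qquad m'=(\tilde m\vee\nu)+\big(\|\tilde g\|+c_f(1+R')\big)\Leb,
\]
where $\vee$ denotes the least upper bound of two measures. The atoms of $m'$ have mass less than $\rho$. Replacing $\tilde\zeta$ by $\tilde\zeta\,\mathrm{d}\tilde m/\mathrm{d}m'$ shows that $\tilde x$ is an $(R',m')$-reference path for every grid. By Theorem~\ref{compare}, $u^n(t)\to\tilde x(t)$ at every dyadic node $t$. So $\tilde x=x$ at these nodes, and everywhere by right-continuity.

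\emph{Step 4: the Lipschitz case.} Here $m=(L_C+M)\Leb$. Hence $x$ is Lipschitz, it satisfies \eqref{SP} a.e., and $\omega(\mu)=O(\mu)$. Both $x^n$ and $x$ differ by $O(\mu)$ from the piecewise affine interpolants of their nodal values. The uniform estimate thus follows from (a), after enlarging $K$.

Let $\tilde x$ be absolutely continuous and satisfy \eqref{SP} a.e., and choose $r$ such that $x$ and $\tilde x$ take values in $r\B$. For $p\in r\B$ and $0\ne y\in F(t,p)$, apply $(\H_3^F)$ at $p$ and $p-y/\|y\|$, with the selection $f$ at the second point. This gives $\|y\|\le\ell_{r+1}(t)+c_f(2+r)$ for a.e.\ $t$. The normal vectors in the inclusions for $x$ and $\tilde x$ are therefore bounded by an integrable function. Definition~\ref{proxreg} and $(\H_3^F)$ then give $\frac{\mathrm{d}}{\mathrm{d}t}\|x-\tilde x\|^2\le\psi\|x-\tilde x\|^2$ a.e., with $\psi\in L^1$. By Gronwall's lemma, $\tilde x=x$.
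\end{proof}

\begin{remark}[Rate of convergence]
For parameters independent of $k$, we have $E_n=(1+n\kappa)(\eta+n\eps)$, and (b) is \eqref{intro}. By Remark~\ref{cases}(a), the case $\kappa=1$ contains \cite[Theorem~4.1]{GLV}. It replaces $\sqrt{\eps}/\mu$ by its square in the rate of \cite[Remark~4.3]{GLV}, and it removes the extra growth condition used there for uniqueness. If $\nu$ is a multiple of $\Leb$ plus finitely many atoms and $\ell_R$ is bounded, Fubini's theorem still gives $\omega(\mu)=O(\mu)$. Finitely many jumps then do not lower the order at the nodes.
\end{remark}

For nonconvex sets, the natural value of $\kappa_k$ is proportional to $\|w_k-x_{k+1}\|$, as in Remark~\ref{cases}(c). Then $\sum_k\kappa_k$ is not known in advance. The next theorem bounds it in terms of $\eps$ and $\eta$.

\begin{theorem}\label{third}
Under the assumptions of Theorem~\ref{main}, let $r>0$. Consider a run of length $n$ with $\eps_k=\eps$ and $\kappa_k\le\|w_k-x_{k+1}\|/r$ for all $k$, and put
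\[
\sigma=\eta+\eps/\mu,\qquad\tau=(\sigma^3/\mu)^{1/2}.
\]
There are $K',\delta'>0$, depending only on the data and $r$, such that $\mu+\tau\le\delta'$ implies $E_n\le K'(\mu+\tau)\le\delta$. In particular, $\max_k\|x_k-x(t_k)\|\to0$ if $\eps=o(\mu^{4/3})$ and $\eta=o(\mu^{1/3})$. In the Lipschitz case, the uniform error is $O(\mu^{1/2}+\sigma^{3/4}\mu^{-1/4})$.
\end{theorem}
\begin{proof}
In this proof, $c$ depends only on the data and $r$, and so does the constant $K'\ge1$ found below. We take $\delta'\le1$ so small that $K'\delta'\le\min\{\delta,1\}$ and $T/\delta'\ge n_0$. We prove by induction that $E_j\le K'(\mu+\tau)$. Either $\sigma\le\mu$ or $\sigma\le\tau$, so $E_0=\eta\le\sigma\le\mu+\tau\le1$.

Suppose the bound holds for $j-1$. By Theorem~\ref{main}(a), $\|x_k\|\le R$ for $k<j$. Put $a_k=\|w_k-x_{k+1}\|$, $v_k=m(I_k)$ and $d_k=d_{C(t_k)}(x_k)\le\eta$. For $k<j$ we have $d_{C(t_{k+1})}(w_k)\le d_k+v_k$, so \eqref{pyth} gives
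\[
a_k^2+(1-\kappa_k)d_{k+1}^2\le(d_k+v_k)^2+\eps.
\]
We claim that
\begin{equation}\label{tele}
(a_k-v_k)_+^2\le d_k^2-d_{k+1}^2+4\eta v_k+\eps+\kappa_k\eta^2.
\end{equation}
If $a_k\ge v_k$, this follows from $(a_k-v_k)^2\le a_k^2-v_k^2$. If $a_k<v_k$, then $d_{k+1}\le d_k+2v_k$. Hence $d_{k+1}^2-d_k^2\le4\eta v_k$, and the right-hand side of \eqref{tele} is nonnegative.

Let $A=\sum_{k<j}(a_k-v_k)_+$, so that $\sum_{k<j}\kappa_k\le(A+|m|)/r$. Sum \eqref{tele}, and use $d_0=0$ and the Cauchy--Schwarz inequality:
\[
A^2\le n\big(4\eta|m|+n\eps+\eta^2(A+|m|)/r\big)\le c\,\frac{\sigma}{\mu}+c\,\frac{\sigma^2}{\mu}A.
\]
Thus $A\le c(\sqrt{\sigma/\mu}+\sigma^2/\mu)$, and
\[
E_j\le c(1+A)\sigma\le c(\sigma+\tau+\tau^2)\le K'(\mu+\tau).
\]
The remaining assertions follow from Theorem~\ref{main}.
\end{proof}

\section{Optimality of the Tolerances and of the Rate}\label{s5}

In this section $T=1$, $n\ge2$ and $\mu=1/n$. In each example the data are independent of $n$. We begin with the defect term of Theorem~\ref{main}.

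\begin{proposition}\label{low1}
Let $\H=\R^2$, $C\equiv[0,+\infty[\times]-\infty,0]$, $F\equiv\{(0,1)\}$ and $x_0=0$, so that $x\equiv0$. For all $\eps,\eta\ge0$ and $\kappa\in[0,1]$, there is a run with these constant parameters such that
\[
\|x_n-x(1)\|^2\ge\tfrac1{18}\min\{1,(1+n\kappa)(\eta+n\eps)\}.
\]
\end{proposition}
\begin{proof}
Let $h=\min\{\eta,1/2\}$, $G=\eps+2\mu h$ and $k_0=\lceil nh\rceil$. Then $n-k_0\ge\lfloor n/2\rfloor\ge n/3$. We take $x_k=(a_k,\min\{k\mu,h\})$, where $(a_k)$ is nondecreasing and vanishes for $k\le k_0$. Clearly $d_C(x_k)\le\eta$. For $k<k_0$, the vector $w_k-x_{k+1}$ is a nonnegative multiple of $(0,1)$, and the left-hand side of \eqref{vi} is nonpositive. For $k\ge k_0$, we have $w_k-x_{k+1}=(a_k-a_{k+1},\mu)$, and \eqref{vi} reduces to
\[
2(a_{k+1}-a_k)s\le\kappa s^2+G\quad\text{for all }s\le a_{k+1}.
\]
This holds for $a_k=(k-k_0)\sqrt{\kappa G}$. It also holds for $a_k=\sqrt{(k-k_0)G/2}$, because then $2(a_{k+1}-a_k)a_{k+1}\le2(a_{k+1}^2-a_k^2)=G$. The better choice gives
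\[
a_n^2\ge\max\{n^2\kappa G/9,\ nG/6\}\ge\tfrac1{18}(1+n\kappa)(n\eps+\min\{2\eta,1\}).\qedhere
\]
\end{proof}

Theorem~\ref{main} and Proposition~\ref{low1} together characterize the admissible tolerances.

\begin{corollary}\label{iff}
Prescribe constant parameters $\eps^{(n)},\eta^{(n)},\kappa^{(n)}$ on the grid with $n$ steps. Then $\max_k\|x_k-x(t_k)\|\to0$ for all data satisfying $(\H^C)$ and $(\H_1^F)$--$(\H_3^F)$, and for every sequence of runs with these parameters, if and only if
\[
\big(1+n\kappa^{(n)}\big)\big(\eta^{(n)}+n\eps^{(n)}\big)\to0.
\]
\end{corollary}

In particular, the conditions of \cite{GLV} cannot be relaxed when $\kappa=1$. We turn to Theorem~\ref{third}.

\begin{proposition}
Let $\H=\R^3$, $C\equiv\{(0,0)\}\times\R$, $F\equiv\{(1,0,0)\}$ and $x_0=0$, so that $x\equiv0$. If $\mu\le\eta\le1$ and $0\le\eps\le\eta^2$, there is a run with $\eps_k=\eps$ and $\kappa_k\le\|w_k-x_{k+1}\|$ such that
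\[
\|x_n-x(1)\|\ge\tfrac18(\eta+\eps/\mu)^{3/4}\mu^{-1/4}.
\]
Hence convergence can fail for $(\eps,\eta)=(0,\mu^{1/3})$ and for $(\eps,\eta)=(\mu^{4/3},\mu^{2/3})$.
\end{proposition}
\begin{proof}
Let $h=\sqrt{(\eps+\mu\eta)/8}\le\eta/2$ and $k_0=\lceil n\eta/2\rceil$. Define
\[
x_k=\begin{cases}(\min\{k\mu,\eta/2\},0,0)&\text{if }k\le k_0,\\
(\eta/2,\ (-1)^kh,\ 2(k-k_0)h^{3/2})&\text{if }k>k_0.\end{cases}
\]
Then $d_C(x_k)\le\eta$. For $k<k_0$, \eqref{vi} holds with $\kappa_k=0$, as in the previous proof. For $k\ge k_0$, take $\kappa_k=h\le\|w_k-x_{k+1}\|$. Given $y\in C$, let $s$ be the third coordinate of $x_{k+1}-y$. Then
\[
2\langle w_k-x_{k+1},y-x_{k+1}\rangle\le-\mu\eta+4h^2+4h^{3/2}s\le-\mu\eta+8h^2+hs^2=\eps+hs^2,
\]
which implies \eqref{vi}. Finally, $\|x_n\|\ge\frac23nh^{3/2}$, and $\frac23\,8^{-3/4}>\frac18$.
\end{proof}

The term $\mu$ in Theorem~\ref{main}(b) is also optimal, even for exact projections and a single moving set.

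\begin{proposition}
There are a Lipschitz map $C\colon[0,1]\rightrightarrows\R^2$ with closed convex values and a constant $c_1>0$ such that, for $F\equiv\{0\}$ and $x_0=0$, the exact catching-up algorithm satisfies $\max_k\|x_k-x(t_k)\|>\frac{c_1}4\sqrt\mu$ whenever $n$ is a large power of $2$.
\end{proposition}
\begin{proof}
The Weierstrass function $\varphi(t)=c_1\sum_{i\ge0}2^{-i/2}\cos(2^{i+1}\pi t)$ is H\"older continuous with exponent $1/2$. Choose $c_1\in]0,1]$ such that $|\varphi|\le\pi/6$ and $|\varphi(t)-\varphi(s)|\le|t-s|^{1/2}$. Let $e=(\sin\varphi,\cos\varphi)$ and $e^\perp=(\cos\varphi,-\sin\varphi)$. Then $\langle e(s),e(t)\rangle\ge1/2$ and $\langle e(s),e^\perp(t)\rangle=\sin(\varphi(s)-\varphi(t))$. Define
\[
x(t)=\int_0^te(s)\dd s,\qquad C(t)=\{y:\langle y-x(t),e(s)\rangle\ge-|t-s|\text{ for all }s\in[0,1]\}.
\]
If $y\in C(t)$, then $y+x(t')-x(t)+2|t'-t|e(0)\in C(t')$. So $C$ is $3$-Lipschitz. For $y=x(t)+ae^\perp(t)+he(t)$, we have
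\begin{equation}\label{sandwich}
h\ge a^2/2\ \Longrightarrow\ y\in C(t)\ \Longrightarrow\ h\ge0.
\end{equation}
The first implication follows from $|a||t-s|^{1/2}\le|t-s|+a^2/4$, and the second from the choice $s=t$. In particular, $-e(t)\in N(C(t);x(t))$, so $x$ is the solution.

Let $n=2^J$ and $B=c_1\sqrt\mu/4$, and suppose that $\|x_k-x(t_k)\|\le B$ for all $k$. Write
\[
x_k-x(t_k)=a_ke^\perp(t_k)+h_ke(t_k),\qquad\Delta_k=x_{k+1}-x_k,
\]
and note that $\|\Delta_k\|\le3\mu$. We show by induction that $0\le h_k\le B^2/2$. If $\Delta_k\ne0$, then $x_{k+1}$ is a boundary point of $C(t_{k+1})$, and \eqref{sandwich} gives $h_{k+1}\le a_{k+1}^2/2$. If $\Delta_k=0$, then $h_{k+1}\le h_k+B\sqrt\mu-\mu/2\le h_k$.

Let $p_k=\langle\Delta_k,e^\perp(t_{k+1})\rangle$. We test the inequality $\langle\Delta_k,y-x_{k+1}\rangle\ge0$ with the two points $y\in C(t_{k+1})$ of coordinates $(a,h)=(\pm2B,2B^2)$. This gives $B|p_k|\le2B^2\|\Delta_k\|$, so $|p_k|\le6\mu B$. With $\phi_k=\varphi(t_k)-\varphi(t_{k+1})$, we have
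\[
a_{k+1}=a_k\cos\phi_k+h_k\sin\phi_k+p_k+\int_{I_k}\sin\big(\varphi(t_{k+1})-\varphi(s)\big)\dd s.
\]
Since $|\phi_k|\le\sqrt\mu$ and $B\le\sqrt\mu$, it follows that
\[
\Big|a_{k+1}-a_k-\int_{I_k}\big(\varphi(t_{k+1})-\varphi(s)\big)\dd s\Big|\le7\mu B+\mu^{5/2}/6.
\]
Summing over $k$, we obtain
\[
\mu\sum_{k=1}^n\varphi(t_k)-\int_0^1\varphi\dd s\le8B+\mu^{3/2}/6=2c_1\sqrt\mu+\mu^{3/2}/6.
\]
The integral is zero, and only the frequencies $i\ge J$ contribute to the Riemann sum. The left-hand side therefore equals $c_1\sum_{i\ge J}2^{-i/2}\ge3c_1\sqrt\mu$. This is a contradiction once $\mu<6c_1$.
\end{proof}

\section{Applications to Complementarity Systems and Position-Based Dynamics}\label{s6}

We first give a condition on the inner solver that guarantees order $1/2$ without any stopping test.

\begin{proposition}\label{onestep}
In the Lipschitz case, let $c_0\ge0$, $\chi\in]0,1]$ and $\bar d>0$ be independent of $n$. Let $(x_k)$ be a sequence starting at $x_0$, and define $w_k$ as in \eqref{algo}. Assume that, whenever $d:=d_{C(t_{k+1})}(w_k)\le\bar d$,
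\begin{equation}\label{fejer}
\|x_{k+1}-y\|^2\le(1+c_0d)\|w_k-y\|^2-\chi d^2\quad\text{for all }y\in C(t_{k+1}).
\end{equation}
Then $\sup_t\|x^n(t)-x(t)\|=O(\sqrt\mu)$.
\end{proposition}
\begin{proof}
Let $v=(L_C+M)\mu$ and $a=4v/\chi$, and set $\eps=4a^2$, $\eta=a-v$ and $\kappa=c_0a$. For these parameters, $E_n=O(\mu)$. Take $n\ge n_0$ so large that $E_n\le\delta$, $a<\min\{\bar d,\rho\}$ and $\kappa\le\chi/2$. By Theorem~\ref{main}(b), it suffices to show that $(x_k)$ is a run with these parameters.

Suppose that $x_0,\dots,x_k$ is such a run. Then $\|x_k\|\le R$, and so $d\le\eta+v=a$. For $\bar w=\proj_{C(t_{k+1})}(w_k)$, inequality \eqref{fejer} gives
\[
\|x_{k+1}-\bar w\|\le\sqrt{1-\chi/2}\;d\le(1-\chi/4)a=\eta.
\]
Hence $d_{C(t_{k+1})}(x_{k+1})\le\eta$ and $\|w_k-x_{k+1}\|^2\le\eps$. Also, \eqref{fejer} implies $(1-\kappa)\|x_{k+1}-y\|^2\le\|w_k-y\|^2$. Adding the last two inequalities gives \eqref{pyth}.
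\end{proof}

\begin{example}[Complementarity systems]
By a change of variables due to Brogliato and Thibault \cite{BrT}, the linear complementarity systems of \cite[Section~7]{GLV}, including the circuit with ideal diodes, take the form \eqref{SP} in $\R^N$ with
\[
C(t)=\{y:Ay\le b(t)\},\qquad F(t,y)=\{By+e(t)\}.
\]
Here $A\ne0$ and $B$ are matrices, and $b$ and $e$ depend affinely on the input. We assume that each $C(t)$ is nonempty and that $e$ is bounded and measurable. By Hoffman's bound \cite{Hoffman}, there is $H>0$, depending only on $A$, such that $d_{C(t)}(w)\le H\|[Aw-b(t)]_+\|$ for all $w$. In particular, $\Haus(C(s),C(t))\le H\|b(s)-b(t)\|$.

Write $w=w_k$ and $b=b(t_{k+1})$. The solver of \cite{GLV} is the projected gradient method for $D(\lambda)=\|A^\top\lambda\|^2-2\langle\lambda,Aw-b\rangle$ on $\{\lambda\ge0\}$:
\[
\lambda_{i+1}=\big[\lambda_i+\|A\|^{-2}(Az_i-b)\big]_+,\qquad z_i=w-A^\top\lambda_i.
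\]
Start it at $\lambda_0=0$. For $y\in C(t_{k+1})$, expanding the square gives $\|z_i-y\|^2\le\|w-y\|^2+D(\lambda_i)$. The step size is the inverse of the Lipschitz constant of $\nabla D$, so $D(\lambda_i)$ is nonincreasing. For $i\ge1$, therefore,
\[
D(\lambda_i)\le D(\lambda_1)\le-\|A\|^{-2}\|[Aw-b]_+\|^2\le-(H\|A\|)^{-2}d_{C(t_{k+1})}^2(w).
\]
Thus $x_{k+1}=z_i$ satisfies \eqref{fejer} with $c_0=0$. If $b$ is Lipschitz, any positive number of inner iterations per time step, even one, gives an error $O(\sqrt\mu)$.

Now let $b$ be only right-continuous and of bounded variation. This covers the square-wave input of \cite[Figure~3]{GLV}, taken right-continuous. For $y\in C(t_{k+1})$ we have $\langle w-z_i,y-z_i\rangle\le\langle\lambda_i,b-Az_i\rangle$. So the stopping test
\[
2\langle\lambda_i,b-Az_i\rangle\le\eps,\qquad\|[Az_i-b]_+\|\le\eta
\]
ensures that $z_i\in\proj_{C(t_{k+1})}^{\eps,H\eta,0}(w)$. It involves only computed quantities. By Theorem~\ref{main}(a), the scheme converges uniformly over the nodes as soon as $\eps=o(\mu)$ and $\eta\to0$.
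\end{example}

\begin{example}[Position-based dynamics]
In the Lipschitz case, suppose that $C(t)=\bigcap_{i=1}^pC_i(t)$, where each $C_i(t)$ is $r$-uniformly prox-regular and $d_{C(t)}\le H\max_id_{C_i(t)}$. The non-overlapping constraints of crowd motion are of this type \cite[Example~2.3]{PM}. Position-based dynamics performs one sweep per time step:
\[
z_0=w_k,\qquad z_i=\proj_{C_i(t_{k+1})}(z_{i-1}),\qquad x_{k+1}=z_p.
\]
Let $d=d_{C(t_{k+1})}(w_k)\le2^{-p}r$ and $a_i=\|z_i-z_{i-1}\|$. We argue as in \cite[Lemmas~3.2 and~3.3]{PM}. We have $a_i\le d_{C(t_{k+1})}(z_{i-1})$, so each projection at most doubles the distance to $C(t_{k+1})$, and $a_i\le2^{i-1}d\le r/2$. For $y\in C(t_{k+1})$, prox-regularity gives $(1-a_i/r)\|z_i-y\|^2\le\|z_{i-1}-y\|^2-a_i^2$. Hence
\[
\|z_i-y\|^2\le(1+2a_i/r)\|z_{i-1}-y\|^2-a_i^2.
\]
Iterating, we get $\|z_p-y\|^2\le(1+c_0d)\|w_k-y\|^2-\sum_ia_i^2$, with $c_0$ depending only on $p$ and $r$. Moreover, $d_{C_i(t_{k+1})}(w_k)\le a_1+\dots+a_i$, so $d^2\le pH^2\sum_ia_i^2$. Thus \eqref{fejer} holds, and the method has order at least $1/2$. This adds a rate to \cite[Theorem~3.8]{PM} and extends it to moving sets in Hilbert spaces.
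\end{example}

\section{Concluding Remarks}\label{s7}

For prox-regular moving sets, the worst-case effect of inexact projections on the squared error is, up to constants, $(1+\kappa/\mu)(\eta+\eps/\mu)$, as long as this quantity is small. The tolerances of \cite{GLV} are the right ones when only the distance and the feasibility are controlled. They can be relaxed considerably when the solver also controls the variational inequality, as dual methods and outer approximations do. The same conditions ensure convergence for moving sets of bounded variation.

Prox-regularity enters our argument through Lemmas~\ref{ball} and~\ref{nonexp}. We have not treated the subsmooth and merely closed sets of \cite[Sections~5 and~6]{GLV}. For them, it remains to be seen whether a certificate can replace the condition $\eta=o(\mu)$.

\end{document}
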